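# Peeling on Multidimensional Smeared Random Graphs: Threshold Scaling for Long Smears

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smearing ensemble of Chandrasekher, Ocal and Ramchandran, a left node is joined to runs of $L$ consecutive right nodes. The ensemble models the recovery of sparse wavelet coefficients from Fourier samples in MRI. For an image or a volume the runs become squares or cubes, and we ask what this does to the peeling decoder. Let each of $K$ left nodes cover a uniformly placed $D$-dimensional cube of side $L$ in each of $g\ge3$ separate stages, so that its degree is $d=gL^D$. For fixed $D$ and $g$ and all large $L$, we determine up to constant factors how many right nodes per left node peeling needs as $K\to\infty$. The answer is $d/\log d$ for $D=1$, the same order as without smearing. It is $\sqrt d\,\log d/\log\log d$ for $D=2$, and $\sqrt d$ for every $D\ge3$. No fixed smear shape improves on the last of these by more than a factor $O(\sqrt{\log d})$.

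## 1 Introduction

Consider a version of the balls-and-bins game of [1] in which the bins are pixels. There are $K$ colors and $M$ bins. The bins form $g\ge3$ separate $D$-dimensional tori of equal size, called stages.

- **R1)** For each color and each stage, a cube of side $L$ is placed uniformly at random. One ball of that color is dropped into each bin of the cube.
- **R2)** Whenever a bin holds exactly one ball, all $d=gL^D$ balls of its color are taken out.
- **R3)** The game is won if repeating R2 empties every bin.

We let $K,M\to\infty$ with $L$ large but fixed, and ask two questions:

1. How many bins per color does it take to win?
2. Does the answer depend on the dimension $D$, or only on the number of balls $d$?

Here is a first guess. Put $\lambda=gK/M$, so that a bin holds $\lambda L^D$ balls on average. A color can be removed at the start with probability at most about $de^{-\lambda L^D}$. This suggests that we need $\lambda L^D=O(\log d)$, or order $d/\log d$ bins per color. The guess is right when the $d$ balls are thrown independently [2], and it is right for $D=1$.

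For $D\ge2$ it is far off, as Table 1 shows. The game can be won even when the fraction of colors removable at the start is $\exp(-d^{1/2-o(1)})$.

**Table 1.** Order of the number of bins per color ($M/K$) needed, for fixed $D$, fixed $g\ge3$ and large $L$.

| Regime | No smearing | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|---|
| $M/K$ | $\dfrac d{\log d}$ | $\dfrac d{\log d}$ | $\dfrac{\sqrt d\,\log d}{\log\log d}$ | $\sqrt d$ |

The reason is that a rare empty region grows, because the cubes on its boundary expose their corners one at a time. The basic obstacle is a *twin*, a pair of cubes in exactly the same position. A twin cannot be peeled from within its own stage. On a line, one twin stops the growth. In higher dimensions the empty region can pass around it.

Twins have density about $\lambda^2/2$, so they cover most bins once $\lambda^2L^D$ is large. This birthday bound gives the correct order for $D\ge3$. In the plane the growth stops sooner, because unusually crowded rows and columns join distant twins into walls.

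### 1.1 Related Work

Chandrasekher, Ocal and Ramchandran [1] introduced the ensemble for $D=1$. They gave density evolution recursions for smear-lengths two and three, and bounds for longer smears. Their architecture extends the FFAST algorithm [3], whose two-dimensional version [4] has no smearing. We know of no earlier analysis of peeling with square or cubic smears.

Decoding waves are familiar from spatial coupling [5, 6]. Ohashi, Kasai and Takeuchi [7] observed that two-dimensional coupling is more robust to bursts. Kasai [8] proved that a bounded shortened region starts the wave in any dimension. Those results concern density evolution with many nodes at each position and a seed supplied by the designer. Here each position is a single bin, and both the seeds and the obstacles are random.

Our proofs draw on polluted bootstrap percolation, a model introduced by Gravner and McDonald [9], who also used oriented paths of obstacles to block growth. For independent sites, the qualitative content of our Lemma 4 is a theorem of Gravner and Holroyd [10] when $D=3$. Growth of this kind in all dimensions was conjectured by Morris [11, Conjecture 4.6]. We need dependent sites and a linear error bound, so we prove the lemma in full. It is a tool here, and we claim no priority for it. Its proof combines Toom's contour method [12], Schonmann's induction on dimension [13], and the merging argument of Aizenman and Lebowitz [14].

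The exponential clocks in Appendix A follow Janson and Luczak [15]. Peeling along a line is the mechanism of ZigZag decoding [16].

### 1.2 Main Results and Organization of the Paper

Our main result, Theorem 1, proves the last three columns of Table 1, with upper and lower bounds that match up to constant factors. The case $D=1$ is elementary and is included for comparison. Corollary 1 shows that cubes in three or more dimensions are within a factor $O(\sqrt{\log d})$ of the best fixed shape.

Section 2.1 reduces the problem to a single stage. Section 2.2 constructs stopping sets, Section 2.3 analyzes growth, and Section 2.4 combines the two. Section 3 relates the result to wavelets, and Section 4 lists open problems. Two proofs are deferred to the appendices.

## 2 Main Results

**Definition 1.** The ensemble $\mathcal G_D(K,L,g)$ has $K$ left nodes, called colors. Its right nodes, called bins, form $g$ disjoint tori $(\mathbb Z/N_j\mathbb Z)^D$. Each color chooses an independent uniform *anchor* $a$ in each torus and is joined to the bins of the *cube* $a+\{0,\dots,L-1\}^D$. The *load* is $\lambda>0$ if $K/N_j^D\to\lambda$ for every $j$.

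"With high probability" refers to $K\to\infty$ with $D,L,g,\lambda$ fixed. Logarithms are natural. The critical scale of the load will be

$$
\lambda_*=\begin{cases}(\log L)/L,&D=1,\\ (\log\log L)/(L\log L),&D=2,\\ L^{-D/2},&D\ge3.\end{cases}
$$

A family of cubes in one stage is a *stopping set* if it covers no bin exactly once. Unions of stopping sets are stopping sets. The largest one is the *core*, which consists of the cubes that survive every round of peeling within that stage. Table 2 defines the single-stage quantities we need.

**Table 2.** Notation for one infinite stage.

| Symbol | Meaning |
|---|---|
| $\Pi_\lambda$ | Independent Poisson$(\lambda)$ numbers of cubes anchored at the sites of $\mathbb Z^D$ |
| $\rho(\lambda)$ | Expected number of cubes in the core of $\Pi_\lambda$ that are anchored at $0$ |
| $\theta(\lambda)$ | Probability that some *finite* stopping set of $\Pi_\lambda$ covers all of $\{0,\dots,L-1\}^D$ |

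Note that $\theta$ is nondecreasing. For $\lambda\le1/2$, a site anchors a twin with probability between $\lambda^2/4$ and $\lambda^2/2$.

### 2.1 From One Stage to $g$ Stages

A color removed through one stage disappears from a random place in each of the others. Each stage therefore experiences the rest of the graph as a random thinning. This lets us absorb all the short cycles into $\rho$ and $\theta$.

**Lemma 1.** *Consider $\mathcal G_D(K,L,g)$ with $g\ge3$ and load $\lambda$.*

*(a) If $\rho(\lambda z)\le\lambda z^{3/2}/4$ for all $z\in(0,1]$, then with high probability peeling removes every color.*

*(b) If $\theta(\lambda/2)\ge1-1/(4g)$, then with high probability at least $K/2$ colors remain.*

*Proof.* See Appendix A. ∎

### 2.2 Stopping Sets Above the Critical Scale

The planar scale arises as follows. When $\lambda L$ is roughly $1/\log L$, the squares anchored in one row doubly cover a stretch of length $wL$ with probability $(\log L)^{-\Theta(w)}$. There are order $L$ rows to try next to a twin. Straight walls are therefore available for $w$ up to order $\log L/\log\log L$. They connect the twins once $\lambda^2(wL)^2$ is large.

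**Lemma 2.** *For every $D$ and $\varepsilon>0$ there is $C$ such that $\theta(C\lambda_*)\ge1-\varepsilon$ for all large $L$.*

*Proof.* Put $\lambda=C\lambda_*$. The anchors of the cubes that can cover a bin $u$ form its *window* $u-\{0,\dots,L-1\}^D$.

**The case $D\ge3$.** Partition $\mathbb Z^D$ into cells of side $\lfloor L/2\rfloor$. Every window contains a cell, and at most $5^D$ cells lie in $(-L,L)^D$. If each of these anchors a twin, the twins cover $\{0,\dots,L-1\}^D$. Hence

$$1-\theta(\lambda)\le5^D\exp\bigl(-\lambda^2\lfloor L/2\rfloor^D/4\bigr),$$

which is at most $\varepsilon$ for large $C$.

**The case $D=1$.** Take $C=3$. With probability tending to one as $L\to\infty$, twins are anchored at some $a\in[-L^2,-1]$ and some $b\in[L,L^2]$. The probability that some bin of $[-L^2,L^2]$ is covered less than twice is at most $(2L^2+1)(1+3\log L)L^{-3}\to0$. Outside these exceptions, the cubes anchored in $[a,b]$ form the required stopping set.

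**The case $D=2$.** Split $\Pi_\lambda$ into independent copies $\Pi'$ and $\Pi''$ of $\Pi_{\lambda/2}$. Put

$$h=\lfloor L/4\rfloor,\qquad w=\Bigl\lfloor\frac{\log L}{60\log\log L}\Bigr\rfloor .$$

Partition the plane into cells of side $wL$, indexed by $\mathbb Z^2$. Let $S_z$ be the union of the cells $z+\{-3,\dots,3\}^2$. A row or column of $S_z$ is *dense* if any $3h$ consecutive sites in it anchor at least two cubes of $\Pi'$. Call $z$ *good* if:

1. each of the cells $z+(-3,3)$ and $z+(3,-3)$ wholly contains a twin of $\Pi'$;
2. any $h$ consecutive rows of $S_z$ include a dense one, and likewise for columns.

Condition 1 fails with probability at most $2\exp(-(\lambda wL)^2/64)$, and $\lambda wL\to C/60$.

For condition 2, cut a row into at most $30w$ intervals of length $h$ and a shorter remainder. The row is dense if each full interval contains an anchor. For large $L$, each does so with probability $1-e^{-\lambda h/2}\ge1/\log L$. So the row is dense with probability at least $(\log L)^{-30w}\ge L^{-1/2}$. Parallel lines are independent, and condition 2 fails with probability at most $14wL\exp(-hL^{-1/2})\to0$.

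Thus the probability of being good is as close to one as we wish, for large $C$ and then large $L$.

*A rectangle with two unprotected corners.* Let $z$ be good, with its upper left twin anchored at $a$ and its lower right twin at $b$. Choose dense columns $x_1,x_2$ and dense rows $y_1,y_2$ with

$$x_1\in[a_1,a_1+h),\quad x_2\in(b_1-h,b_1],\quad y_1\in[b_2,b_2+h),\quad y_2\in(a_2-h,a_2].$$

Let $F_z$ consist of the two twins and all cubes of $\Pi'$ anchored in $A=[x_1,x_2]\times[y_1,y_2]$. The latter cubes lie in $A'=[x_1,x_2+L)\times[y_1,y_2+L)$.

The window of a bin $u\in A'$ meets $A$ in a nonempty rectangle. This rectangle meets a dense row, since either its height is $L$ or it reaches row $y_1$ or $y_2$. So $u$ is covered at least twice if the width of the rectangle is at least $3h$. Using columns, the same holds if its height is at least $3h$.

The remaining bins lie in the four $3h\times3h$ corner patches of $A'$. Since $4h\le L$, the twins cover the upper left and lower right patches. The other two patches lie in the cells $z\pm(3,3)$. Consequently:

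- $F_z$ covers every bin of the cells $z+\{-2,\dots,2\}^2$ at least twice;
- every bin that $F_z$ covers exactly once lies in one of the cells $z\pm(3,3)$.

*Chaining the rectangles.* Suppose that $z,z'$ are good and $z'-z\in\{(1,2),(2,1)\}$. Then $F_{z'}$ doubly covers the cell $z+(3,3)$, and $F_z$ doubly covers the cell $z'-(3,3)$. Along a finite path of good sites with these steps, only one cell at each end is left unprotected.

The range of dependence of goodness is an absolute constant. A field with bounded range and density close to one dominates an independent field with density close to one [17]. In oriented site percolation, the probability of an infinite path from the origin tends to one with the density [18]. Apply this forwards and backwards on the lattice generated by $(1,2)$ and $(2,1)$. For large $C$ and $L$, the origin lies on a doubly infinite good path with probability at least $1-\varepsilon$.

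Choose such a path using only $\Pi'$. Call $z$ *capped* if twins of $\Pi''$ cover both cells $z\pm(3,3)$. These events have a common positive probability and bounded range, and they are independent of $\Pi'$. Almost surely the path has a capped site on each side of the origin. Take the families $F_z$ from one such site to the other, together with the capping twins. They form a finite stopping set that covers cell $0$. ∎

### 2.3 Growth Below the Critical Scale

Let $W=\lceil\sqrt L\rceil$ for $D=1$, $W=\lceil\log L/\log\log L\rceil$ for $D=2$, and $W=2$ for $D\ge3$. Put $\ell=WL$. In each case

$$\lambda_*^2\,\ell^D=O(1).\tag{1}$$

Here and in the rest of this subsection, implied constants depend only on $D$.

Partition the bins into *blocks* $B_x=\ell x+\{0,\dots,\ell-1\}^D$ for $x\in\mathbb Z^D$. Let $X$ be the set of $x$ such that the core of $\Pi_\lambda$ meets $B_x$. For $D\ge2$, call $x$ *closed* if, among the cubes of $\Pi_\lambda$ that meet $B_x$, either two coincide or $2W$ have their anchors on one axis-parallel line.

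**Lemma 3.** *Let $D\ge2$. If $x\in X$ is not closed, then there are at least two axes $i$ for which both $x+e_i$ and $x-e_i$ lie in $X$.*

*Proof.* Suppose not. After permuting and reflecting coordinates, the core misses $B_{x-e_i}$ for every $i\ge2$. We show that it also misses $B_x$. Treat the lines of $B_x$ parallel to $e_1$ in increasing order of the sum of their other coordinates.

When we reach a line $\Lambda$, the core misses $\Lambda-e_i$ for every $i\ge2$. A core cube that covers $u\in\Lambda$ does not cover $u-e_i$, so its anchor has $i$th coordinate $u_i$. The core cubes meeting $\Lambda$ thus have their anchors on one line, and there are fewer than $2W$ of them. They cannot cover all $WL$ bins of $\Lambda$ twice. As the core is a stopping set, it misses some bin of $\Lambda$.

Now suppose the core misses $u\in\Lambda$, and let $u'$ be a neighbor of $u$ in $\Lambda$. All core cubes covering $u'$ have the same anchor. Since $x$ is not closed, there is at most one of them, and hence none. So the core misses all of $\Lambda$. ∎

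Blocks met by no cube at all are extremely rare. The next lemma shows that their rarity does not matter.

**Lemma 4.** *Let $D\ge2$, and let $q$ be the probability that $0$ is closed. There are $q_0,C_1>0$, depending only on $D$, such that $q\le q_0$ implies $P(0\in X)\le C_1q$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *There are $c_0,C_0>0$, depending only on $D$, such that for all large $L$ and all $\lambda\le c_0\lambda_*$,*

$$\rho(\lambda)\le C_0\,\lambda\bigl(\lambda/\lambda_*+\sqrt\lambda\bigr).$$

*Proof.* Take $c_0\le1/4$. We first show that

$$P(0\in X)=O(\lambda^2\ell^D).\tag{2}$$

The cubes meeting $B_0$ are anchored in a box of side at most $2\ell$. So a twin meets $B_0$ with probability $O(\lambda^2\ell^D)$.

Let $D\ge2$. The box has $O(\ell^{D-1})$ axis-parallel lines. Each carries $2W$ or more anchors with probability at most

$$\frac{(2\ell\lambda)^{2W}}{(2W)!}\le(eL\lambda)^{2W}\le e^2L^2\lambda^2\,(eL\lambda_*)^{2W-2}.$$

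The last factor is $L^{-2+o(1)}$ for $D=2$ and $e^2L^{2-D}$ for $D\ge3$. In both cases it is $O(1/L)$, so $q=O(\lambda^2\ell^D)$. By (1), $q\le q_0$ if $c_0$ is small. Lemma 4 then gives (2).

Let $D=1$. If no twin meets $B_0$ and some bin of $B_0$ is uncovered, the last paragraph of the proof of Lemma 3 shows that $0\notin X$. The bins $0,L,\dots,(W-1)L$ have disjoint windows. For large $L$, they are all covered with probability

$$(1-e^{-\lambda L})^W\le(\lambda L)^2\exp\bigl(-(W-2)L^{-1/4}\bigr)\le\lambda^2 .$$

So (2) holds in this case too.

Finally, let $N\sim\text{Poisson}(\lambda\ell^D)$ count the cubes anchored in $B_0$. None of them is in the core unless $0\in X$. By (2) and the Cauchy–Schwarz inequality,

$$\rho(\lambda)\le\ell^{-D}\sqrt{E[N^2]\,P(0\in X)}=O\Bigl(\lambda\sqrt{\lambda^2\ell^D+\lambda}\Bigr).$$

Now apply (1). ∎

### 2.4 The Threshold

**Theorem 1.** *Fix $D\ge1$ and $g\ge3$. There are positive constants $c,C,L_0$, depending only on $D$ and $g$, such that the following holds for $\mathcal G_D(K,L,g)$ with any fixed $L\ge L_0$ and load $\lambda$, as $K\to\infty$.*

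*(a) If $\lambda\le c\lambda_*$, then with high probability peeling removes all $K$ colors.*

*(b) If $\lambda\ge C\lambda_*$, then with high probability at least $K/2$ colors remain.*

*Proof.* For $\lambda\le c\lambda_*$ with $c\le c_0$, and for $z\in(0,1]$, Lemma 5 gives

$$\rho(\lambda z)\le C_0\bigl(c+\sqrt\lambda\bigr)\lambda z^{3/2}.$$

For small $c$ and large $L$, Lemma 1(a) applies. Part (b) follows from Lemma 2 with $\varepsilon=1/(4g)$, the monotonicity of $\theta$, and Lemma 1(b). ∎

Substituting $M/K\to g/\lambda$ and $d=gL^D$ gives Table 1.

**Corollary 1.** *Replace the cube in Definition 1 by any fixed subset of $\mathbb Z^D$ with $s$ elements, where $s$ is large in terms of $g$. If $\lambda\ge6\sqrt{(\log s)/s}$, then with high probability at least $K/2$ colors remain.*

*Proof.* Define $\theta$ using the new shape. The proof of Lemma 1(b) does not depend on the shape. At intensity $3\sqrt{(\log s)/s}$, a given bin is covered by no twin with probability at most $s^{-9/4}$. Hence $\theta(\lambda/2)\ge1-s^{-5/4}$. ∎

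## 3 Connections to Recovery of Sparse Wavelet Representations

The sampling scheme of [1] can be applied along each axis of a $D$-dimensional signal. Let the signal have side $n=2f_1f_2f_3$, where the $f_j$ are odd, pairwise coprime and asymptotically equal. In a one-level separable wavelet transform with filters of length $L$, a coefficient at location $k$ contributes to the pixels $2k+\{0,\dots,L-1\}^D$.

Sampling the Fourier transform at the multiples of $n/f_j$ along every axis, and then inverting, gives the signal aliased modulo $f_j$. Suppose the $K$ active locations are independent and uniform. By the Chinese remainder theorem, the anchors $2k\bmod f_j$ are then independent and uniform. The resulting graph is $\mathcal G_D(K,L,3)$, with $M=f_1^D+f_2^D+f_3^D$ aliased samples.

By Theorem 1, the number of aliased samples that peeling needs has order $KL\log L/\log\log L$ for images and $KL^{3/2}$ for volumes. An unsmeared random graph of the same degree would need order $KL^2/\log L$ and $KL^3/\log L$, respectively.

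This interpretation has three limits.

- It assumes that the decoder can recognize a singleton bin and identify its coefficient. The cost of that test is not counted.
- The converse concerns peeling only. A decoder that uses the filter values can separate some twins.
- The result is asymptotic. The expected number of initial singleton bins is about $M\lambda L^De^{-\lambda L^D}$, so for long filters $K$ must be very large before decoding can start.

## 4 Conclusions and Future Work

For long smears, dimension changes the order of the peeling threshold. Runs gain at most a constant factor over independent bins. Squares and cubes reduce the cost per color from $d^{1-o(1)}$ to $d^{1/2+o(1)}$, with a logarithmic correction that appears only in the plane.

We have not determined the leading constants. For $D=2$, the picture in Section 2.2 suggests that the critical load is $(\sqrt{8\nu_c}+o(1))\lambda_*$. Here $\nu_c$ is the critical intensity at which a planar Poisson process contains an infinite path with steps in $(0,1)^2$. We leave this as a conjecture. It would also be interesting to know whether the logarithm in Corollary 1 can be removed, and how much of the gain survives at moderate $K$ when an empty region is planted as in [8].

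## Appendix A: Proof of Lemma 1

Place $K$ independent uniform cubes in each stage. The colors are uniformly random matchings between the stages, and we reveal them only as needed. Give each cube an independent exponential *alarm* of mean one, and give stage $j$ a clock $\tau_j$ that starts at zero.

In each step, choose a singleton bin by a fixed rule and remove its cube. In every other stage, advance the clock to the earliest alarm among the remaining cubes, and remove that cube.

Given the past, the remaining alarms exceed their clocks by independent exponentials. The cubes removed in the other stages are therefore independent and uniform among those remaining, so this process has the law of the decoder. When $R$ colors remain, we have

$$\sum_j\tau_j=\sum_{r=R+1}^K\frac{\Gamma_r}r,$$

where the $\Gamma_r$ are independent sums of $g-1$ unit exponentials. Fix $\delta>0$. By Kolmogorov's inequality, with high probability

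$$\sum_j\tau_j=(g-1)\log(K/R)+o(1)\quad\text{whenever }R\ge\delta K.\tag{3}$$

Call a cube *$t$-late* if its alarm exceeds $t$. In any two disjoint bounded regions of a stage, the $t$-late cubes converge jointly to independent restrictions of $\Pi_{\lambda e^{-t}}$. Chebyshev's inequality thus gives a law of large numbers for the number of cubes having any property that depends on a bounded neighborhood.

Apply this to surviving $r$ rounds of peeling, and to being covered by a stopping set of other $t$-late cubes within distance $r$. Then let $r\to\infty$. For each fixed $t$ and each stage, with high probability:

- **(i)** the core of the $t$-late cubes has at most $K\rho(\lambda e^{-t})/\lambda+o(K)$ members;
- **(ii)** at most $K(1-\theta(\lambda e^{-t}))+o(K)$ cubes of the stage, late or not, contain a bin that this core does not cover.

**Part (a).** Suppose the decoder stops with $R\ge\delta K$. By (3) and $g\ge3$, some stage has $\tau_j\ge\frac23\log(K/R)-o(1)$. Let $t$ be the largest multiple of $1/4$ not exceeding $\min(\tau_j,\log(1/\delta))$. Then $t$ takes one of finitely many values, and $t\ge\frac23\log(K/R)-\frac13$. The remaining cubes of stage $j$ are $t$-late and form a stopping set. By (i) and the hypothesis,

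$$R\le\tfrac14Ke^{-3t/2}+o(K)\le\tfrac14e^{1/2}R+o(K),$$

which is a contradiction.

It remains to rule out stopping on a set of $s$ colors with $1\le s\le\delta K$. In each stage, each of their cubes must meet another. By two-coloring a spanning forest of the intersection graph, we find a subfamily of at least $s/2$ cubes, each of which meets one of the cubes outside the subfamily.

Put $\beta=2\lambda(2L)^D$ and take $\delta\le1/\beta$. For given colors and a given stage, such a subfamily exists with probability at most $2^s(\beta s/K)^{s/2}$. Using three stages, the total probability is at most

$$\sum_{1\le s\le\delta K}\Bigl(\frac{eK}s\Bigr)^s8^s\Bigl(\frac{\beta s}K\Bigr)^{3s/2}=\sum_{1\le s\le\delta K}\Bigl(8e\beta^{3/2}\sqrt{s/K}\Bigr)^s .$$

This tends to zero if $\delta$ is small enough.

**Part (b).** Take $t=\log2$. While all clocks are at most $t$, no cube in a core of $t$-late cubes is removed. Indeed, the first such cube would have to be removed through a singleton bin, and all its bins are covered twice.

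Each step begun during this period therefore uses one of the cubes counted in (ii). Over all stages there are at most $K/4+o(K)$ of these. But each stage has $K/2-o(K)$ alarms below $t$, and its clock cannot pass $t$ until all those cubes are gone. So no clock ever passes $t$, and the decoder stops within $K/4+o(K)$ steps. ∎

## Appendix B: Proof of Lemma 4

In this appendix, sites are indices of blocks and distances are in the maximum norm. *Connected* and *component* refer to steps of length one in that norm. We say "nearest neighbor" explicitly for steps $\pm e_i$.

A site is *vacant* if no cube of $\Pi_\lambda$ meets its block. Vacant sites are not in $X$, and any finite set of sites is vacant with positive probability. Being closed is an increasing event in $\Pi_\lambda$, and being vacant is decreasing. Sites at pairwise distance at least two have independent states.

### B.1 Supported sets contain many closed sites

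A finite nonempty connected set $Y$ is *supported* if there are signs $\sigma_i\in\{\pm1\}$ such that every non-closed $y\in Y$ has $y-\sigma_ie_i\in Y$ for at least two values of $i$.

Let $n(T)$ be the number of closed sites in $T$, and put $\kappa=2D^2$. A finite nonempty connected set $T$ is *heavy* if $|T|\le\kappa\,n(T)$. The following is a form of Toom's argument [12].

**Lemma 6.** *Any two sites of a supported set, not necessarily distinct, lie in a common heavy set.*

*Proof.* By reflection, take all $\sigma_i=1$. Put $\varphi_i(y)=Dy_i-\sum_jy_j$, so that $\sum_i\varphi_i=0$. For sites $y^1,\dots,y^D\in Y$, called *poles*, let $\Phi=\sum_i\varphi_i(y^i)$. We prove by induction on $|Y|$ that some connected $T\subseteq Y$ contains the poles and satisfies

$$|T|+\Phi\le\kappa\,(n(T)-1)+1.\tag{4}$$

If $|Y|=1$, its site is closed and $\Phi=0$, so (4) holds. Otherwise let $v\in Y$ have the largest coordinate sum.

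If $v$ is not closed, move each pole $y^i$ that equals $v$ to a site $v-e_j\in Y$ with $j\ne i$. Each move raises $\Phi$ by one. If any pole moved, a set satisfying (4) for the new poles gives one for the old poles when $v$ is added. So we may assume that $v$ is a pole only if it is closed.

Split $Y$ into $\{v\}$ and the components of $Y\setminus\{v\}$. Let $Y_1,\dots,Y_k$ be the parts that contain poles. Each is smaller than $Y$, and each is supported by the choice of $v$. If $k=1$, we are done by induction.

If $k\ge2$, choose $u_j\in Y_j$ within distance one of $v$. Give $Y_j$ the $i$th pole $y^i$ if $y^i\in Y_j$, and $u_j$ otherwise. Let $\Phi_j$ be the resulting sum, and let $Y_{j(i)}$ be the part containing $y^i$. Since $\sum_i\varphi_i=0$,

$$\Phi-\sum_j\Phi_j=\sum_i\varphi_i(u_{j(i)}-v)\le2D(D-1).$$

Take $T_j\subseteq Y_j$ from the induction. Each contains $u_j$, so $T=\{v\}\cup\bigcup_jT_j$ is connected. Moreover,

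$$|T|+\Phi\le1+2D(D-1)+\kappa\,n(T)-k(\kappa-1)\le\kappa\,(n(T)-1)+1.$$

This proves (4). Given $a,b\in Y$, the poles $(a,b,\dots,b)$ have $\Phi=\varphi_1(a-b)$. Exchanging $a$ and $b$ if necessary makes $\Phi\ge0$, and then $T$ is heavy. ∎

At most $(e3^D)^s$ connected sets of size $s$ contain a given site. A heavy set of size $s$ has at least $s/(2^D\kappa)$ closed sites in one residue class modulo $2\mathbb Z^D$. So a given set of size $s$ is heavy with probability at most $2^sq^{\lceil s/(2^D\kappa)\rceil}$.

Call a site $v$ *clear* if every heavy set $T$ is at distance at least $10|T|$ from $v$. For $q\le q_0(D)$,

$$P(v\text{ is not clear})\le\sum_{s\ge1}(20s+1)^D(2e3^D)^sq^{\lceil s/(2^D\kappa)\rceil}\le C_1q\le\tfrac12 .\tag{5}$$

By Lemma 6, if $v$ is clear and $a,b$ lie in a supported set, then

$$\|v-a\|\ge10\,(\|a-b\|+1).\tag{6}$$

We will show that almost surely every site of $X$ lies in a supported set. By (6) such a site is not clear, so (5) will prove Lemma 4.

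### B.2 Seeds

A *$2$-seed* is a site that is vacant and clear. Put $m_2=10$. For $3\le k\le D$, and an integer $m_k\ge m_{k-1}$ chosen below, a site $v$ is a *$k$-seed* if:

- all sites within distance $m_k$ of $v$ are vacant;
- for every $m\ge m_k$, each axis-parallel segment of $m$ sites lying within distance $m+1$ of $v$ contains a $(k-1)$-seed.

Being a $k$-seed is a decreasing event.

**Lemma 7.** *If $q\le q_0$, the $m_k$ can be chosen, depending on $\lambda$, $L$ and $D$, so that a $D$-seed exists almost surely.*

*Proof.* Call a function of $r$ *negligible* if it decays faster than every power of $r$. Call an event *almost local* if, up to a set of negligible probability, it agrees with an event determined by the anchors in the blocks within distance $r$ of the origin.

We show by induction that "$0$ is a $k$-seed" is almost local and has positive probability. For $k=2$, almost locality follows by truncating the sum in (5) at $s=r/12$. Positivity follows from (5) and Harris's inequality.

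Assume the claim for $k-1$. On a segment of $m$ sites, choose $\lfloor\sqrt m/3\rfloor$ sites at mutual distances greater than $2\sqrt m$. The approximations of range $\sqrt m$ to their seed events are independent, and for large $m$ their probabilities are bounded below. So the probability that the segment contains no $(k-1)$-seed is negligible in $m$.

There are only polynomially many segments for each $m$. For large $m_k$, the second condition therefore holds with probability at least $1/2$, and Harris's inequality gives positivity. For almost locality, keep only the conditions with $m\le r/3$, and replace each $(k-1)$-seed event by its approximation of range $r/2$.

Finally, $\Pi_\lambda$ is ergodic under translations by blocks, so a $D$-seed exists almost surely. ∎

### B.3 Growing a box

A *$k$-box* of *size* $m$ is a product of $k$ integer intervals and $D-k$ single points, where the shortest interval has $m$ sites and the longest has at most $m+1$. The directions of the intervals are its *axes*. A *layer* of a $k$-box is the $(k-1)$-box obtained by moving one of its faces one step outward along one of these axes.

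A *stack* is a sequence $V_D,\dots,V_k$, where $V_j$ is a $j$-box, such that for each $j>k$ the boxes $V_{j-1},\dots,V_k$ all lie in one layer of $V_j$.

**Lemma 8.** *Let $V_D,\dots,V_2$ be a stack in which $V_2$ has size $m\ge10$. Let $Y$ be a subset of its union with diameter at most $m-3$. Then there are signs $\sigma_i$ such that $y-\sigma_ie_i\in V_j\cup\dots\cup V_D$ for all $i$, $j$ and $y\in Y\cap V_j$.*

*Proof.* Fix $i$. Let $p$ be the least index such that $i$ is an axis of $V_p$, and let $[a,b]$ be the corresponding interval. Some side of $V_p$ has at least $m$ sites, so $b-a\ge m-2$. Hence either $y_i>a$ throughout $Y$ or $y_i<b$ throughout $Y$. By symmetry assume the first, and take $\sigma_i=1$.

If $j\ge p$, the $i$th interval of $V_j$ contains $[a,b]$, so $y-e_i\in V_j$. If $j<p$, then $y$ lies in a layer of $V_p$ orthogonal to $e_i$. In that case $y_i=b+1$, and $y-e_i\in V_p$. ∎

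Call a finite set $U$ *tame* if every component of $X\cap U$ is supported.

**Lemma 9.** *Let $2\le k\le D$. Let $V_D,\dots,V_{k+1},Q$ be a stack in which the $k$-box $Q$ has size at least $m_k$ and contains a $k$-seed $v$. Put $U=V_D\cup\dots\cup V_{k+1}$, which is empty if $k=D$. If $U$ is tame, then so is $U\cup Q$.*

*Proof.* We use induction on $k$. The base case $k=2$ takes three steps. Let $m$ be the size of $Q$.

*Step 1: adding small pieces.* A *piece* is either a single closed site of $Q$ or a component of $X\cap Q$ with diameter at most $m/10$. We claim that if pieces are added to $X\cap U$ one at a time, all components stay supported.

When a piece $P$ is added, the component $Y$ containing it consists of $P$ and some old components. Each of these has a site within distance one of $P$, and hence within distance $m+1$ of $v$. By (6), each lies within distance $(m+1)/10$ of $P$. So $Y$ has diameter at most $(3m+2)/10\le m-3$.

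Take the signs given by Lemma 8. A non-closed $y\in Y$ lies in $X$, so Lemma 3 gives $y-\sigma_ie_i\in X$ for two values of $i$. By Lemma 8, each of these sites either lies in $X\cap U$, or lies together with $y$ in $X\cap Q$. In the latter case it belongs to the same piece as $y$. Either way it lies in $Y$, so $Y$ is supported.

*Step 2: obstructions are small.* For each $j\ge3$, a site $u\in Q$ has a nearest neighbor $u+n_j\in V_j$. The unit vectors $n_j$ do not depend on $u$, and they point along the $D-2$ distinct axes orthogonal to $Q$. Call $u$ *obstructed* if it is closed or if some $u+n_j$ lies in $X$. Let $u'$ be $u$ in the first case, and such a neighbor otherwise.

The sites $u'$ lie in the union of $X\cap U$ with the closed sites of $Q$. By Step 1, all components of that union are supported. If obstructed sites $a,b$ are at distance one, then so are $a',b'$. Also,

$$\|a'-b'\|\ge\|a-b\|\quad\text{and}\quad\|v-a'\|\le\max(\|v-a\|,1).$$

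It follows that (6) holds for any $a,b$ in a connected set of obstructed sites. Such a set therefore has diameter at most $m/10$, and its bounding rectangle does not contain $v$.

*Step 3: spreading from the seed.* Let $G$ be the set of sites reachable from $v$ by nearest neighbor steps through unobstructed sites of $Q$. The site $v$ is vacant, so $v\notin X$. If an unobstructed site has a nearest neighbor in $Q\setminus X$, then it has neighbors outside $X$ along $D-1$ axes. By Lemma 3 it is not in $X$. Hence $G\cap X=\emptyset$.

Let $H$ be a component of $Q\setminus G$, and let $\partial H$ be the set of its sites that have a nearest neighbor in $G$. These sites are obstructed, and we claim that $\partial H$ is connected.

We use the following standard fact [19]. If $G$ is a nearest neighbor connected subset of a rectangle, then in each nearest neighbor component of its complement, the sites with a nearest neighbor in $G$ form a connected set (with diagonal steps allowed). When two such components touch diagonally, the other two sites of that unit square lie in $G$, so the components touch at boundary sites. This proves the claim.

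By Step 2, the bounding rectangle of $\partial H$ has diameter at most $m/10$. Its complement in $Q$ is nearest neighbor connected, contains $v$, and avoids $\partial H$. So this complement avoids $H$. Thus every component of $X\cap Q$ has diameter at most $m/10$ and is a piece. Adding these pieces to $X\cap U$, Step 1 shows that $U\cup Q$ is tame.

*The case $k\ge3$.* Choose a $k$-box $V\subseteq Q$ that contains $v$ and has all sides equal to $m_k$. All its sites are vacant, so $U\cup V$ is tame.

Enlarge $V$ to $Q$ one layer at a time, always lengthening a shortest side among those that can still grow within $Q$. This keeps $V$ a $k$-box. When $V$ has size $m$, the next layer $Q'$ has size at least $m\ge m_{k-1}$ and lies within distance $m+1$ of $v$. So $Q'$ contains a $(k-1)$-seed. The induction hypothesis, applied to the stack $V_D,\dots,V_{k+1},V,Q'$, shows that $U\cup V\cup Q'$ is tame. After finitely many layers, $U\cup Q$ is tame. ∎

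*Proof of Lemma 4.* By Lemma 7, almost surely there is a $D$-seed. Take a $D$-box of size at least $m_D$ that contains both this seed and the origin. By Lemma 9 with $k=D$, the box is tame. If $0\in X$, then $0$ lies in a supported set, and so it is not clear. By (5), $P(0\in X)\le C_1q$. ∎
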